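# Towards Elementary Proofs of the Arjovsky–Bottou Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short, self-contained proofs of the central theorems of Arjovsky & Bottou (2017) on generative adversarial networks. The first section recalls the results and what their proofs depend on. The second derives perfect discrimination and vanishing gradients from one explicit discriminator and Fubini's theorem. The third proves their main bound, on the Wasserstein distance in terms of a noisy Jensen–Shannon divergence, by writing down one coupling. That proof uses neither duality, nor Pinsker's inequality, nor the triangle inequality for the Wasserstein distance. It also covers Gaussian noise without clipping.

## 1 Introduction

A generative adversarial network (Goodfellow et al., 2014) compares a data distribution $\mathbb P_r$ on $\mathbb R^d$ with the law $\mathbb P_g$ of generated samples $g_\theta(z)$. The comparison is made by a discriminator $D:\mathbb R^d\to[0,1]$, called *optimal* if it maximizes

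$$L(D)=\mathbb E_{x\sim\mathbb P_r}[\log D(x)]+\mathbb E_{x\sim\mathbb P_g}[\log(1-D(x))].$$

The divergence behind this game is the Jensen–Shannon divergence

$$JSD(P\|Q)=\tfrac12KL\big(P\,\|\,\tfrac{P+Q}2\big)+\tfrac12KL\big(Q\,\|\,\tfrac{P+Q}2\big).$$

Arjovsky & Bottou (2017), abbreviated AB below, gave both a diagnosis of the game and a remedy. The diagnosis is that distributions on low dimensional manifolds can typically be separated perfectly, and that the generator's gradient then vanishes (AB, Theorems 2.1, 2.2 and 2.4). The remedy is to add independent centered noise $\epsilon$, with $V=\mathbb E\|\epsilon\|^2$, to all samples. If the noisy laws $\mathbb P_{r+\epsilon}$ and $\mathbb P_{g+\epsilon}$ are supported in a ball of diameter $C$, the Wasserstein distance between the clean laws satisfies

$$W(\mathbb P_r,\mathbb P_g)\le 2V^{1/2}+2C\sqrt{JSD(\mathbb P_{r+\epsilon}\|\mathbb P_{g+\epsilon})}.\tag{1}$$

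This is their Theorem 3.3. It is the only statement they call a main result, and we take it as the main theorem. The diagnosis is at least as well known, so we prove it too.

Later work has extended these ideas, but we know of no simpler complete proofs than the original ones. Sinn & Rawat (2017) generalize perfect discrimination, but take as a hypothesis that the supports meet in a null set. Sønderby et al. (2017) and Gong et al. (2024) use noisy divergences in training. Recent bounds on $W$ by divergences, such as Proposition 4.2 of Chong & Feng (2026), still pass through total variation and Pinsker's inequality. This leaves three questions.

- The proof of (1) chains a lemma on noise with three quoted theorems: the triangle inequality for $W$, a bound on $W$ by total variation obtained from Kantorovich–Rubinstein duality, and Pinsker's inequality. Can (1) be read directly from the definition of $W$?
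- Perfect discrimination rests on the theorem that transversal intersections are manifolds, on case distinctions over dimensions and boundaries, and on two separate constructions of neighbourhoods. How much of this is needed?
- The gradient bound appeals to the details of those constructions. Does it depend on them?

We prove (1) with one coupling, one pointwise inequality and Cauchy–Schwarz. We prove perfect discrimination by assigning each point to the nearer support and noting that a strictly monotone function has at most one zero. The gradient bound needs only that derivatives vanish at a minimum. No result of AB is used. The background we assume is calculus and basic measure theory, including densities and conditional distributions on $\mathbb R^d$. The individual devices are classical and are credited where they appear. Our contribution is the shorter route.

## 2 Origins of vanishing gradients

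A discriminator has *accuracy 1* if it equals 1 almost surely under $\mathbb P_r$ and 0 almost surely under $\mathbb P_g$. We always have $L(D)\le0$, with equality exactly when $D$ has accuracy 1. So once a discriminator of accuracy 1 exists, being optimal and having accuracy 1 are equivalent.

### 2.1 Perfect discrimination by the nearer support

Both theorems of this subsection come from the function

$$N(x)=\mathbf 1\big[d(x,\mathcal M)<d(x,\mathcal P)\big],$$

where $\mathcal M$ and $\mathcal P$ contain the supports of $\mathbb P_r$ and $\mathbb P_g$. Comparing distances is the textbook way to separate sets in a metric space. We begin with disjoint supports.

**Theorem 2.1** (AB, Theorem 2.1). *If $\mathcal M$ and $\mathcal P$ are compact and disjoint, there is a smooth optimal discriminator $D^*$ of accuracy 1 whose gradient vanishes on $\mathcal M\cup\mathcal P$.*

*Proof.* Let $\delta=d(\mathcal M,\mathcal P)>0$. Then $N=1$ at distance less than $\delta/2$ from $\mathcal M$, and $N=0$ at distance less than $\delta/2$ from $\mathcal P$. Convolve $N$ with a smooth probability density supported in $B(0,\delta/4)$. The result is smooth, takes values in $[0,1]$, and equals 1 near $\mathcal M$ and 0 near $\mathcal P$. ∎

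Now let the supports meet. By a *manifold* of dimension $k$ we mean a regular submanifold of $\mathbb R^d$, possibly with boundary. That is, near each of its points, some $C^1$ chart of $\mathbb R^d$ identifies it with $\mathbb R^k\times\{0\}$ or with a closed half of that subspace.

**Definition 2.1** (AB, Definitions 2.1 and 2.2). Two manifolds $\mathcal M,\mathcal P$ *do not perfectly align* if every $x\in\mathcal M\cap\mathcal P$ satisfies

$$T_x\mathcal M'+T_x\mathcal P'=\mathbb R^d.\tag{2}$$

Here $\mathcal M'$ is the interior or the boundary of $\mathcal M$, whichever contains $x$, and likewise for $\mathcal P'$.

We need only the size of the intersection, and nothing about its structure.

**Lemma 1.** *If $\mathcal M$ and $\mathcal P$ have dimension less than $d$ and do not perfectly align, then $\mathcal M\cap\mathcal P$ has measure 0 in each of them.*

*Proof.* This is an application of Fubini's theorem, written out in Appendix A. ∎

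**Theorem 2.2** (AB, Theorem 2.2). *Let $\mathcal M,\mathcal P$ be as in Lemma 1 and closed in $\mathbb R^d$. Suppose that $\mathbb P_r$ is supported in $\mathcal M$ and gives no mass to its subsets of measure 0, and likewise for $\mathbb P_g$ and $\mathcal P$. Then $D^*=N$ is optimal and has accuracy 1. It is constant, hence smooth with zero gradient, near almost every point of $\mathcal M$ and of $\mathcal P$.*

*Proof.* The function $d(\cdot,\mathcal P)-d(\cdot,\mathcal M)$ is continuous. Since the sets are closed, it is positive on $\mathcal M\setminus\mathcal P$ and negative on $\mathcal P\setminus\mathcal M$. So $N=1$ near each point of the first set and $N=0$ near each point of the second. By Lemma 1, these sets have full measure in $\mathcal M$ and $\mathcal P$, and so they have probability 1 under $\mathbb P_r$ and $\mathbb P_g$ respectively. ∎

### 2.2 The effect on the generator

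Following AB, we measure the error of a discriminator by

$$\|D-D^*\|=\sup_x\big(|D(x)-D^*(x)|+\|\nabla D(x)-\nabla D^*(x)\|\big).$$

It is enough for us to take the supremum over the points where $D^*$ is differentiable. As in AB's proof, the generator's gradient is computed under the expectation (see Appendix B).

**Theorem 2.3** (Vanishing gradients; AB, Theorem 2.4). *Assume the hypotheses of Theorem 2.1 or 2.2. Let $D^*$ be any optimal discriminator that is differentiable $\mathbb P_g$-almost everywhere, for instance the one constructed there. Let $D$ and $g_\theta$ be differentiable, with $\|D-D^*\|<\eta<1$ and $\mathbb E_z\|J_\theta g_\theta(z)\|^2\le M^2$ for some $M>0$. Then*

$$\big\|\mathbb E_z\big[\nabla_\theta\log(1-D(g_\theta(z)))\big]\big\|<M\eta<M\frac{\eta}{1-\eta}.$$

The rightmost quantity is the bound of AB.

*Proof.* Put $e=\|D-D^*\|<1$. For $\mathbb P_g$-almost every $x$, optimality gives $D^*(x)=0$. Such a point is a minimum of $D^*$, so $\nabla D^*(x)=0$ almost surely as well. At these points

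$$\|\nabla D(x)\|\le e-D(x)\le e\,(1-D(x)),$$

and $D(x)<1$, so $\|\nabla_x\log(1-D(x))\|\le e$. By the chain rule, the norm in the statement is at most $e\,\mathbb E_z\|J_\theta g_\theta(z)\|\le eM<M\eta$. ∎

## 3 Towards the Wasserstein bound with one coupling

**Definition 3.1.** A *coupling* of $P$ and $Q$ is a probability measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$ with marginals $P$ and $Q$. Its *cost* is $\int\|x-y\|\,d\gamma$. The *Wasserstein distance* $W(P,Q)$ is the infimum of these costs.

Let $X\sim\mathbb P_r$ and $Y\sim\mathbb P_g$, and let $\epsilon$ be independent of both. Then $\mathbb P_{r+\epsilon}$ and $\mathbb P_{g+\epsilon}$ are the laws of $X+\epsilon$ and $Y+\epsilon$. Write $\mathbb P_m$ for their average and $p,q$ for their densities with respect to $\mathbb P_m$. These densities always exist, and we choose them nonnegative with $p+q=2$. Abbreviate $J=JSD(\mathbb P_{r+\epsilon}\|\mathbb P_{g+\epsilon})$.

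The divergence enters only through the following inequality of Topsøe (2000), which we prove in full.

**Lemma 2.** $\int(p-q)^2\,d\mathbb P_m\le8J.$

*Proof.* Write $p=1+t$ and $q=1-t$. By definition $2J=\int\varphi(t)\,d\mathbb P_m$, where

$$\varphi(t)=(1+t)\log(1+t)+(1-t)\log(1-t).$$

Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=2/(1-t^2)\ge2$, we have $\varphi(t)\ge t^2=(p-q)^2/4$. ∎

We can now prove the main theorem. The idea is to draw a single noisy point and denoise it twice, once as a real sample and once as a generated one. The two outcomes are close to each other because both are close to that point.

**Theorem 3.1** (strengthening AB, Theorem 3.3). *Let $\mathbb P_r,\mathbb P_g$ be arbitrary distributions on $\mathbb R^d$, and let $V=\mathbb E\|\epsilon\|^2$. Suppose that $\int\|u-c\|^2\,d\mathbb P_m(u)\le R^2$ for some point $c$ and some $R\ge0$. Then*

$$W(\mathbb P_r,\mathbb P_g)\le2V^{1/2}+R\sqrt{8J}.\tag{3}$$

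*In particular, if both noisy laws are supported in a ball of diameter $C$, then*

$$W(\mathbb P_r,\mathbb P_g)\le2V^{1/2}+\sqrt2\,C\sqrt J,\tag{4}$$

*which implies (1).*

*Proof.* Translate so that $c=0$. Draw $u\sim\mathbb P_m$. Given $u$, independently draw $x$ from the conditional law of $X$ given $X+\epsilon=u$, and $y$ from that of $Y$ given $Y+\epsilon=u$. Write $p=p(u)$, $q=q(u)$ and $w=\min(p,q)$. Weighting by $p$ changes the law of $u$ to $\mathbb P_{r+\epsilon}$, and weighting by $q$ changes it to $\mathbb P_{g+\epsilon}$. Hence, for measurable $F\ge0$,

$$\mathbb E[p\,F(x,u)]=\mathbb E F(X,X+\epsilon),\qquad\mathbb E[q\,F(y,u)]=\mathbb E F(Y,Y+\epsilon).\tag{5}$$

We pair $x$ with $y$ with weight $w$, and pair the leftover mass independently. That is, we define measures

$$\gamma_0(S)=\mathbb E[w\,\mathbf 1_S(x,y)],\quad\alpha(A)=\mathbb E[(p-w)\mathbf 1_A(x)],\quad\beta(A)=\mathbb E[(q-w)\mathbf 1_A(y)].$$

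Both $\alpha$ and $\beta$ have mass $s=1-\mathbb Ew$. By (5), the marginals of $\gamma_0$ are $\mathbb P_r-\alpha$ and $\mathbb P_g-\beta$. So $\gamma_0+(\alpha\otimes\beta)/s$ is a coupling of $\mathbb P_r$ and $\mathbb P_g$, where the second term is omitted if $s=0$. Using $\|a-b\|\le\|a\|+\|b\|$ in the cost of that term gives

$$
\begin{aligned}
W(\mathbb P_r,\mathbb P_g)&\le\mathbb E\big[\,w\|x-y\|+(p-w)\|x\|+(q-w)\|y\|\,\big]\\
&\le\mathbb E\big[\,p\|x-u\|+q\|y-u\|+|p-q|\,\|u\|\,\big]\\
&=2\,\mathbb E\|\epsilon\|+\mathbb E\big[\,|p-q|\,\|u\|\,\big]\\
&\le2V^{1/2}+R\sqrt{8J}.
\end{aligned}
$$

The second line applies the Euclidean triangle inequality through $u$ to each of the three norms, and uses $p+q-2w=|p-q|$. The third line is (5). The fourth is Cauchy–Schwarz together with Lemma 2.

For (4), take $c$ to be the center of the ball and $R=C/2$. ∎

The argument never requires the noise to be centered or bounded. AB have to clip Gaussian noise to meet their support hypothesis, whereas (3) applies to it directly. Suppose that the clean mixture $(\mathbb P_r+\mathbb P_g)/2$ has total variance $S^2<\infty$ and that $\epsilon\sim\mathcal N(0,\sigma^2I)$. Taking $c$ to be the mean of the mixture gives

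$$W(\mathbb P_r,\mathbb P_g)\le2\sigma\sqrt d+\sqrt{8\,(S^2+d\sigma^2)\,JSD(\mathbb P_{r+\epsilon}\|\mathbb P_{g+\epsilon})}.$$

The guarantee therefore holds for the same noise for which AB compute the generator's gradients.

## References

- M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. *ICLR*, 2017. arXiv:1701.04862.
- K. Y. Chong and L. Feng. Semi-supervised generative learning via latent space distribution matching. arXiv:2603.04223, 2026.
- Z. Gong, B. Usman, H. Zhao and D. I. Inouye. Towards practical non-adversarial distribution matching. *AISTATS*, 2024. arXiv:2310.19690.
- I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville and Y. Bengio. Generative adversarial nets. *NIPS*, 2014.
- M. Sinn and A. Rawat. Non-parametric estimation of Jensen-Shannon divergence in generative adversarial network training. arXiv:1705.09199, 2017.
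- C. K. Sønderby, J. Caballero, L. Theis, W. Shi and F. Huszár. Amortised MAP inference for image super-resolution. *ICLR*, 2017.
- A. M. Stuart. Inverse problems: a Bayesian perspective. *Acta Numerica*, 19:451–559, 2010.
- F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory*, 46(4):1602–1609, 2000.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## Appendix A: The remaining proof

*Proof of Lemma 1.* Fix $x\in\mathcal M\cap\mathcal P$, and let $f$ be the last coordinate of a chart for $\mathcal P$ at $x$. Then $\nabla f(x)\ne0$, and $f$ vanishes on $\mathcal P$ near $x$ because $\dim\mathcal P<d$. The vector $\nabla f(x)$ is orthogonal to $T_x\mathcal P'$, so by (2) it is not orthogonal to $T_x\mathcal M'$.

Parametrize a neighbourhood of $x$ in $\mathcal M$ by a map $\psi$ on a small box, with $\psi(0)=x$. If $x\in\partial\mathcal M$, the origin lies on a face of the box. The span of the vectors $\partial_i\psi(0)$ contains $T_x\mathcal M'$, so $\partial_i(f\circ\psi)(0)\ne0$ for some $i$. After shrinking the box, $f\circ\psi$ is strictly monotone on every segment parallel to the $i$-th axis, and so has at most one zero on each. By Fubini's theorem its zero set, which contains $\psi^{-1}(\mathcal P)$, is null.

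Countably many such neighbourhoods cover $\mathcal M\cap\mathcal P$, so this set is null in $\mathcal M$. By symmetry it is null in $\mathcal P$. ∎

## Appendix B: Additional remarks

None of the proofs above depends on these remarks.

- **Where the ideas come from.** Matching the common mass $\min(p,q)$ and pairing the rest independently is the classical maximal coupling. Routing the rest through a base point is how Villani (2009, Theorem 6.15) bounds $W$ by a weighted total variation. Conditionally independent sampling is the construction behind the gluing lemma (Villani, 2009, Chapter 1). The Cauchy–Schwarz step against a second moment is familiar for the Hellinger distance (see Stuart, 2010). The saving in Theorem 3.1 comes from doing all of this at one sample $u$, so that no intermediate distance has to be introduced. The Fubini step in Lemma 1 is the usual reason that a regular level set is null.

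- **A one-line version, if duality is granted.** Kantorovich–Rubinstein duality, which AB invoke, states that for laws with finite first moments, $W(\mathbb P_r,\mathbb P_g)$ is the supremum of $\mathbb Ef(X)-\mathbb Ef(Y)$ over 1-Lipschitz $f$ (Villani, 2009). The first moments are finite when $V$ and $R$ are. Normalizing $f(c)=0$, Cauchy–Schwarz and Lemma 2 give
$$\mathbb Ef(X)-\mathbb Ef(Y)\le2\,\mathbb E\|\epsilon\|+\int f\,(p-q)\,d\mathbb P_m\le2V^{1/2}+R\sqrt{8J}.$$
We put the coupling in the main text because it does not rely on that theorem.

- **The constant $\sqrt2$ in (4) is optimal.** Take $\epsilon=0$ and two points at distance $C$. Let $\mathbb P_r$ give them masses $(1+t)/2$ and $(1-t)/2$, and let $\mathbb P_g$ give them the reverse. Then $W=Ct$ and $2J=\varphi(t)=t^2+O(t^4)$, so the ratio of the two sides of (4) tends to 1 as $t\downarrow0$. This constant can also be recovered from AB's chain of inequalities, by using concavity of the square root in its last step.

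- **Why the gradient is taken under the expectation.** AB write $\nabla_\theta\mathbb E_z$ in their Theorem 2.4 and exchange the two operations in the first line of the proof. Whenever that exchange is valid, Theorem 2.3 bounds $\nabla_\theta\mathbb E_z$ too. In general the outer derivative need not exist. Take $z\sim\mathcal N(0,1)$, $g_\theta(z)=\theta z$ at $\theta=0$, $\mathbb P_r$ the point mass at 1, and $D=D^*$ from Theorem 2.1. All the hypotheses hold, yet the expected cost is $-\infty$ for every $\theta\ne0$.

- **The conditions $\eta<1$ and $M>0$.** Both are implicit in AB's statement, since their strict bound $M\eta/(1-\eta)$ has to be a positive number.
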